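# Minimax Rates for Generative Partial Least Squares under Two Noise Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Grazian, Jin and Lafaye de Micheaux proved that partial least squares (PLS) weights are consistent in their generative model when the dimensions are fixed. We find the optimal rate in every dimension, still assuming only finite covariances for the noise. Suppose that the two blocks have effective ranks $r$ and $s$, and that a component has strength $\theta$ and relative gap $\gamma$. For a fixed number of components of comparable strength, and latent variables of bounded kurtosis, the minimax squared error of its $X$-weight has order
$$\min\Big\{1,\ \Big(r+\frac1{\gamma^2}\Big)\Big(\frac1{n\theta^2}+\frac{s}{n^2\theta^4}\Big)\Big\}.$$
A polynomial-time estimator attains this rate, and the lower bound already holds for Gaussian data. Ordinary PLS does not attain it: for a fixed gap, its worst-case risk has order $\min\{1,rs/(n\theta^2)\}$. We also obtain the optimal rate for every moment of the error and a finite-sample bound for the latent scores.

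## 1 Introduction

We study how accurately the weights and scores of the Generative PLS model of Grazian, Jin and Lafaye de Micheaux [1] can be recovered. One observes $n$ copies of
$$X=W\xi+E\in\mathbb R^p,\qquad Y=V\omega+F\in\mathbb R^q,$$
where $\xi,\omega$ are correlated latent vectors of dimension $H$, and $E,F$ are independent errors with arbitrary finite covariances. Theorem 1 of [1] fixes the law of $(X,Y)$ and lets $n\to\infty$. It shows that the $h$th PLS weight converges in every moment to the column $w_h$ of $W$, and that the mean squared score error tends to $w_h^\top\operatorname{Cov}(E)w_h$. It gives no rate and does not allow $p$ or $q$ to grow.

More precise results are available under stronger assumptions. For the isotropic Gaussian model of [2], Hu and Wang [3] give optimal noise-variance estimates and likelihood asymptotics. Mergny and Zdeborová [4] and Léger and Chatelain [5] compute the limiting overlaps of PLS for isotropic Gaussian noise when $p,q,n$ are proportional. Optimal spectral methods for related two-view models are studied in [6].

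For general covariances, Chen and Sanz-Alonso [7] prove a sharp operator-norm bound for sub-Gaussian sample cross-covariances. With a perturbation inequality, it gives squared weight error $(r+s)/(n\theta^2\gamma^2)$. Truncation methods [8, 9] give bounds of this kind under moment assumptions, with a logarithmic loss. All these bounds treat the two blocks symmetrically and multiply the cost of dimension by that of the gap.

The closest work on separating the two blocks is that of Cai and Zhang [10]. They find one-sided minimax rates for denoising a matrix with i.i.d. noise. For Gaussian canonical correlation analysis they prove the upper bound $p(n\theta^2+q)/(n^2\theta^4)$ and leave the matching lower bound open. Ma and Li [11] give a lower bound for the term of order $1/n$. One-sided bounds for independent heteroskedastic entries appear in [12, 13]. Bounds that separate the gap from the dimension appear in [14, 15], for light-tailed or entrywise independent noise.

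We determine the minimax rate in the model of [1], where noise coordinates may be dependent and need have no moment beyond the second. There are three consequences.

- For fixed $\theta,\gamma$, uniformly consistent estimation of $w_h$ is possible exactly when $r=o(n)$ and $rs=o(n^2)$. This includes regimes in which the $Y$-weight cannot be estimated consistently.
- The costs of dimension and of a small gap add, and no logarithm appears.
- For fixed $\theta,\gamma$, the estimator of [1] is uniformly consistent exactly when $rs=o(n)$. A different estimator is therefore necessary.

Section 2 defines the model and the estimators. Section 3 gives the upper and lower bounds. Section 4 treats the scores and an unknown effective rank, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2 The Generative PLS model

### 2.1 Model Definition

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\operatorname{sym}(M)=(M+M^\top)/2$. Projectors are orthogonal. The letter $c$ denotes a positive absolute constant that may change between occurrences.

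**Definition 1.** Let $X=W\xi+E$ and $Y=V\omega+F$, where:

- $W=(w_1,\dots,w_H)$ and $V=(v_1,\dots,v_H)$ have orthonormal columns;
- the pair $(\xi,\omega)$, the error $E$ and the error $F$ are mutually independent, centred and square integrable;
- $\mathbb E\,\xi\omega^\top=D=\operatorname{diag}(d_1,\dots,d_H)$ with $d_1>\dots>d_H>0$.

The PLS-SVD model of [1] is the case $\omega_h=b_h\xi_h+\epsilon_h$, and its PLS-R model is the case $\omega_h=b_h\xi_h$. We do not require continuous errors.

Write $\Sigma_X,\Sigma_Y$ for the covariances of $E,F$, and $A,B$ for those of $X,Y$. Put
$$C=\mathbb E XY^\top=WDV^\top,\qquad \Theta=CC^\top.$$
Let $a,b,r,s$ be positive numbers such that
$$\|A\|\le a,\qquad \|B\|\le b,\qquad \operatorname{tr}A\le ar,\qquad r\ge H,\qquad \operatorname{tr}(\Sigma_Y^2)\le b^2s.$$
One may always take $r=p$, and $s=q$ or $s=\operatorname{tr}B/b$. With $d_{H+1}=0$, define
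$$\theta_h=\frac{d_h}{\sqrt{ab}},\qquad \gamma_h=\min_{k\le H+1,\ k\ne h}\frac{|d_k-d_h|}{d_h},\qquad \varepsilon_h^2=\frac1{n\theta_h^2}+\frac{s}{n^2\theta_h^4}.$$
Both $\theta_h$ and $\gamma_h$ are at most one.

For finite-sample rates we use one further condition, which concerns the latent variables alone:
$$\mathbb E\|\xi\|^2\|\omega\|^2\le\kappa H^2ab,\qquad \kappa\ge1. \tag{1}$$
Gaussian latent variables satisfy it with $\kappa=3$. Weights are determined up to sign, so our loss is
$$\ell(u,w)=\min\{\|u-w\|,\|u+w\|\}\le\sqrt2.$$
Exchanging the blocks turns every result below into one for $v_h$ and $\omega_h$.

### 2.2 Model Estimation

A *fold* is a subset of the sample, and its cross-covariance is the average of $X_iY_i^\top$ over that subset. The inputs are $H$ and $r$. Let $T$ be the least positive integer with $2^TH\ge r$, and set
$$m_t=2^{T+1-t}H,\qquad k_t=\lfloor 2^{-t/4}n/11\rfloor,\qquad 1\le t\le T+1.$$
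Since $2\sum_t k_t\le n$, we can reserve two folds of size $k_t$ for each $t$, all disjoint. Let $S_t,S_t'$ be their cross-covariances and put $M_t=S_tS_t'^\top$.

- **Step 1 (halving).** Set $P_0=I_p$. For $t=1,\dots,T$, regard $P_{t-1}M_tP_{t-1}$ as an operator on the range of $P_{t-1}$. Let $P_t$ project onto its $m_t$ leading left singular vectors. If $\operatorname{rank}P_{t-1}\le m_t$, set $P_t=P_{t-1}$.
- **Step 2 (extraction).** Let $\hat w_1,\dots,\hat w_H$ be orthonormal eigenvectors for the $H$ largest eigenvalues of $\widehat M=P_T\operatorname{sym}(M_{T+1})P_T$.

For small gaps we use a refined estimator $\tilde w_h$.

- **Step 3 (rotation).** Compute $U=(\hat w_1,\dots,\hat w_H)$ from the first $\lfloor n/2\rfloor$ observations. From four further folds of size $\lfloor n/8\rfloor$, form two independent products $M,M'$ as above. Put
$$L_1=\operatorname{sym}(U^\top MU),\qquad L_2=\operatorname{sym}(U^\top MM'U).$$
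If $L_1\succ0$, let $x$ solve $L_2x=\lambda L_1x$ for the $h$th largest $\lambda$, and set $\tilde w_h=Ux/\|x\|$.

If a fold is empty or $L_1\not\succ0$, the output is arbitrary. Both estimators take time polynomial in $n,p,q$.

### 2.3 Links to other methods

The deflation scheme in Theorem 1 of [1] returns the successive singular vectors of the full-sample cross-covariance $\widehat S$. As in the proof given there, we treat its side condition (C3) as inactive. We call the $h$th left singular vector $\hat u_h$ the *ordinary PLS* weight.

Several of our ingredients have antecedents. Multiplying independent folds removes a quadratic bias, as in the cross-data-matrix method [16] and diagonal deletion [12]. Halving with geometric sample budgets is modelled on median elimination for bandits [17]. Step 3 is a matrix pencil method [18]. In the lower bound we integrate out the other block's weights, following the denoising argument of [10]. Higher moments use median selection as in [19].

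## 3 Theoretical Results

Theorem 1 gives the upper bounds. Its third part uses no moment assumption beyond those of [1]. The lemmas it needs are stated after the proof.

We use the following form of the Davis–Kahan inequality [20, Corollary 1]. Let $u,u'$ be unit eigenvectors for the $h$th largest eigenvalues of symmetric matrices $\Sigma,\Sigma'$. If that eigenvalue of $\Sigma$ is at distance $g>0$ from its other eigenvalues, then
$$\ell(u,u')\le 2^{3/2}\|\Sigma-\Sigma'\|/g. \tag{2}$$
Applying (2) to symmetric dilations shows that the $h$th left singular vector $u$ of $C+J$ satisfies
$$\ell(u,w_h)\le 4\|J\|/(\gamma_hd_h). \tag{3}$$

**Theorem 1.** *In the model of Definition 1, the following hold for every $h\le H$.*

1. *Under (1), for all $n,p,q$,*
$$\mathbb E\,\ell^2(\hat w_h,w_h)\le c\,\kappa H\,r\varepsilon_h^2/\gamma_h^2.$$
2. *Under (1), if $d_1\le\chi d_H$, then for all $n,p,q$,*
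$$\mathbb E\,\ell^2(\tilde w_h,w_h)\le c_{H,\chi,\kappa}\,(r+\gamma_h^{-2})\,\varepsilon_h^2.$$
3. *Fix the law of $(\xi,\omega)$, without assuming (1). Let $p,q,W,V$ and the error laws depend on $n$. If $r\varepsilon_h^2\to0$, then $\mathbb E\,\ell^\alpha(\hat w_h,w_h)\to0$ for every $\alpha>0$.*

*Proof.* Decompose the cross-covariance $S$ of a fold as
$$S=C+N+G,\qquad N=(S-C)VV^\top,\qquad G=S(I-VV^\top).$$
Write $N=W(\widehat D-D)V^\top+N^\circ$, where $\widehat D$ is the fold average of $\xi\omega^\top$. For two folds,
$$SS'^\top=(C+N)(C+N')^\top+GG'^\top, \tag{4}$$
and the first term has rank at most $H$.

Call a projector $P$ *$(x,y)$-accurate* if, for some matrices $J,R$,
$$\|(I-P)C\|\le y,\qquad (I-P)\Theta=JC^\top+R,\qquad \|J\|\le x,\quad \|R\|\le y^2.$$
Let $\Pi_t$ project onto the range of $P_{t-1}C$. Define
$$\eta_t=\|P_{t-1}N_t\|+\|P_{t-1}N_t'\|\qquad(t\le T+1),$$
$$\zeta_t=\sqrt{2/m_t}\,\|P_{t-1}G_tG_t'^\top P_{t-1}\|_F+\|P_{t-1}G_tG_t'^\top\Pi_t\|_F\qquad(t\le T),$$
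and $\zeta_{T+1}=\|P_TG_{T+1}G_{T+1}'^\top P_T\|_F$. Define $\eta_t^\circ$ like $\eta_t$, with $N^\circ$ in place of $N$. Finally, put
$$\Xi=\sum_{t\le T+1}\eta_t,\qquad \Xi^\circ=\sum_{t\le T+1}\eta_t^\circ,\qquad \Psi=\sum_{t\le T+1}\sqrt{\zeta_t}.$$

**Part 1.** We have $2^{T+1}H\le4r$. If a fold is empty, then $n<16r$, so $r\varepsilon_h^2\ge1/16$ and the claim is trivial. Otherwise, for all $t\le T+1$,
$$k_t\ge2^{-t/4}n/22,\qquad H\le m_t\le2^{2-t}r,\qquad \operatorname{tr}(P_{t-1}A)\le2am_t.$$
The last inequality follows from $r\le m_1$ when $t=1$, and from $\operatorname{rank}P_{t-1}\le2m_t$ afterwards. Also $\operatorname{tr}(\Pi_tA)\le aH$.

The projectors $P_{t-1}$ and $\Pi_t$ are independent of the folds at stage $t$. Conditioning on them, Lemma 2 gives
$$\|\eta_t\|_{L^2}\le c\sqrt{\frac{\kappa Hab\,m_t}{k_t}}\le c\,2^{-3t/8}\sqrt{\frac{\kappa Habr}{n}},$$
$$\|\zeta_t\|_{L^2}\le \frac{c\,ab\sqrt{Hm_ts}}{k_t}\le c\,2^{-t/4}\,\frac{ab\sqrt{Hrs}}{n}.$$
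The first bound holds for $\eta_t^\circ$ with $\kappa=1$. Neither that version nor the second bound needs (1). Minkowski's inequality, in $L^2$ for $\Xi,\Xi^\circ$ and in $L^4$ for $\Psi$, yields
$$\mathbb E\,\Xi^2\le\frac{c\kappa Habr}{n},\qquad \mathbb E(\Xi^\circ)^2\le\frac{cHabr}{n},\qquad \mathbb E\,\Psi^4\le\frac{cHa^2b^2rs}{n^2}. \tag{5}$$

The identity is $(0,0)$-accurate. Apply Lemma 3(a) at each halving stage, and then Lemma 4. This gives
$$\ell(\hat w_h,w_h)\le\frac c{\gamma_h}\Big(\frac{\Xi}{d_h}+\frac{(2\Xi+\Psi)^2}{d_h^2}\Big),\qquad \|\widehat M-\Theta\|\le2d_1\Xi+3(2\Xi+\Psi)^2. \tag{6}$$
Since $\ell\le\sqrt2$, treating $\Xi\le d_h$ and $\Xi>d_h$ separately reduces the first bound to $c\gamma_h^{-1}(\Xi/d_h+\Psi^2/d_h^2)$. Now (5) proves the claim.

**Part 2.** Here $\lesssim$ hides constants depending on $H,\chi,\kappa$. Write $d=d_h$ and $\varepsilon=\varepsilon_h$. We may assume that $r\varepsilon^2$ is below a small constant, so that all folds are nonempty.

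First consider the subspace error $\beta_0=\|(I-WW^\top)U\|\le1$. Write $\widehat MU=U\widehat\Lambda$. Then
$$(I-WW^\top)U\widehat\Lambda=(I-WW^\top)(\widehat M-\Theta)U.$$
If $\|\widehat M-\Theta\|\le d_H^2/2$, then $\widehat\Lambda\succeq(d_H^2/2)I$. Hence $\beta_0\le2\|\widehat M-\Theta\|/d_H^2$ in all cases. By (6) and $\beta_0\le 1$, we get $\beta_0\lesssim\Xi/d+\Psi^2/d^2$, so (5) gives $\mathbb E\beta_0^2\lesssim r\varepsilon^2$.

Next we show that the errors in $L_1,L_2$ do not grow with $r$. For fixed unit vectors $u,u'$ and the folds of Step 3, Lemma 2 gives
$$\mathbb E\|u^\top N\|^2\lesssim d^2\varepsilon^2,\qquad \mathbb E\|N\|^2\lesssim d^2r\varepsilon^2,$$
$$\mathbb E(u^\top GG'^\top u')^2\lesssim d^4\varepsilon^2,\qquad \mathbb E\|u^\top GG'^\top\|^2\lesssim d^4r\varepsilon^2.$$
By (4) and the independence of the folds,
$$\mathbb E\big(u^\top(M-\Theta)u'\big)^2\lesssim d^4\varepsilon^2,\qquad \mathbb E\|u^\top M\|^2\lesssim d^4,$$
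and likewise for $M'$. Use the identity
$$MM'-\Theta^2=(M-\Theta)\Theta+M(M'-\Theta).$$
Condition on $U$, and also on $M$ in the second term. Bounding the $H^2$ entries separately shows that
$$\beta_1:=d^{-2}\|L_1-U^\top\Theta U\|+d^{-4}\|L_2-U^\top\Theta^2U\|$$
satisfies $\mathbb E\beta_1^2\lesssim\varepsilon^2$.

It remains to prove
$$\ell(\tilde w_h,w_h)\lesssim\beta_0+\beta_1/\gamma_h. \tag{7}$$
We may assume that the right side is below a small constant. Then $O=W^\top U$ has singular values in $[1/2,1]$, and
$$U^\top\Theta U=(DO)^\top(DO),\qquad U^\top\Theta^2U=(DO)^\top D^2(DO).$$
In particular $L_1\succ0$. With $y=DOx$, the equation in Step 3 becomes
$$(D^2+R_2)y=\lambda(I+R_1)y,$$
where $R_1,R_2$ are symmetric, $\|R_1\|\lesssim\beta_1$ and $\|R_2\|\lesssim d^2\beta_1$.

Thus $z=(I+R_1)^{1/2}y$ is an $h$th eigenvector of
$$(I+R_1)^{-1/2}(D^2+R_2)(I+R_1)^{-1/2},$$
a matrix at distance $\lesssim d^2\beta_1$ from $D^2$. The relevant gap of $D^2$ is at least $\gamma_hd^2$. By (2), the direction of $z$ is at distance $\lesssim\beta_1/\gamma_h$ from the $h$th coordinate axis. Since $D$ is diagonal with condition number at most $\chi$, the same holds for
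$$W^\top Ux=D^{-1}(I+R_1)^{-1/2}z.$$
The part of $\tilde w_h$ orthogonal to the range of $W$ has norm at most $\beta_0$. This proves (7).

**Part 3.** By (5), $\Xi^\circ$ and $\Psi$ tend to zero in probability. Also $r=o(n)$, so $k_*:=k_{T+1}\to\infty$.

The variable $\rho=\|\xi\|\|\omega\|$ is integrable. Fix $\delta>0$, and take $n$ so large that $\mathbb E[\rho\mathbf 1_{\rho>k_*}]\le\delta$. On a fold of size $k\ge k_*$, truncation at $\rho\le k$ and Chebyshev's inequality give
$$\mathbb P(\|\widehat D-D\|>2\delta)\le k\,\mathbb P(\rho>k)+\frac{\mathbb E[\rho^2\mathbf 1_{\rho\le k}]}{k\delta^2}.$$
The $k_t$ are within a factor two of a geometric sequence. Therefore, for $z\ge0$,
$$\sum_tk_t\mathbf 1_{k_t<z}\le cz\mathbf 1_{z>k_*},\qquad \sum_tk_t^{-1}\mathbf 1_{k_t\ge z}\le\frac c{\max(z,k_*)}.$$
The probability that some fold has $\|\widehat D-D\|>2\delta$ is thus at most
$$c(1+\delta^{-2})\,\mathbb E[\rho\min(1,\rho/k_*)]\longrightarrow0.$$

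With probability tending to one, Lemma 3(b) applies at every stage and gives $\|(I-P_T)C\|\le c(\Xi^\circ+\Psi)$. Moreover, $\eta_{T+1}$ and $\zeta_{T+1}$ tend to zero in probability. By (4), so does $\|\widehat M-\Theta\|$. Inequality (2) and the boundedness of $\ell$ finish the proof. ∎

The three lemmas below use the notation of this proof. Lemma 2 is the only place where the law of the errors enters. The other two are deterministic.

**Lemma 2.** *For two independent folds of size $k$ and fixed projectors $P,P'$,*
$$\mathbb E\|PN^\circ\|_F^2\le\frac{Hb\operatorname{tr}(PA)}k,\qquad \mathbb E\|PGG'^\top P'\|_F^2\le\frac{b^2s\operatorname{tr}(PA)\operatorname{tr}(P'A)}{k^2}.$$
*Under (1), also $\mathbb E\|\widehat D-D\|_F^2\le\kappa H^2ab/k$.*

**Lemma 3.** *Let $t\le T$.*

*(a) If $P_{t-1}$ is $(x,y)$-accurate, then $P_t$ is $(x+\eta_t,\ y+2\eta_t+\sqrt{\zeta_t})$-accurate.*

*(b) If both folds at stage $t$ satisfy $\|\widehat D-D\|\le d_H/4$, then $\|(P_{t-1}-P_t)C\|\le c(\eta_t^\circ+\sqrt{\zeta_t})$.*

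**Lemma 4.** *Let $P_T$ be $(x,y)$-accurate. Put $x'=x+\eta_{T+1}$ and $y'=y+\eta_{T+1}+\sqrt{\zeta_{T+1}}$. Then*
$$\|\widehat M-\Theta\|\le2d_1x'+3y'^2,\qquad \ell(\hat w_h,w_h)\le\frac c{\gamma_h}\Big(\frac{x'}{d_h}+\frac{y'^2}{d_h^2}\Big).$$

We turn to optimality. Fix $h\le H$, integers $p\ge r\ge2H$ and $q\ge s\ge2H$, and numbers $0<\theta\le8^{-H}/100$ and $0<\gamma\le1/8$. When $H=1$ there is no neighbouring component, and we fix $\gamma=1/8$. Let $\mathcal P$ consist of the laws in Definition 1 such that
$$\|A\|,\|B\|\le1,\qquad \operatorname{tr}A\le r,\qquad \operatorname{tr}B\le s,\qquad \mathbb E\|\xi\|^2\|\omega\|^2\le3H^2,$$
$$d_h\ge\theta,\qquad \gamma_h\ge\gamma,\qquad d_1\le2^{H+1}d_H.$$
Put $\varepsilon^2=1/(n\theta^2)+s/(n^2\theta^4)$.

**Theorem 5.** *For every $n\ge1$ and $\alpha>0$,*
$$\inf_{\hat w}\sup_{\mathcal P}\mathbb E\,\ell^\alpha(\hat w,w_h)\asymp\min\{1,(r+\gamma^{-2})\varepsilon^2\}^{\alpha/2},$$
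*with constants depending only on $H$ and $\alpha$. The upper bound is attained in polynomial time. The lower bound holds over the Gaussian laws in $\mathcal P$.*

*Proof.* **Upper bound.** Split the sample into $l$ equal parts, where $l$ is the least odd integer exceeding $\alpha$, and compute $\tilde w_h$ on each. By Theorem 1(2), each copy has squared risk at most
$$\mathcal R=c_{H,\alpha}\min\{1,(r+\gamma^{-2})\varepsilon^2\}.$$
Select a copy that is the centre of a smallest $\ell$-ball containing a majority of the copies. If a majority lie within $t$ of $w_h$, the selected copy lies within $3t$. Hence $\mathbb P(\ell>3t)\le2^l(\mathcal R/t^2)^{l/2}$. Integrating in $t$ gives the upper bound.

**A Gaussian family.** Let $j\in\{1,2\}$ with $j\le H$, and put $p'=r-H+j$ and $q'=s-H+j$. Then $p'-1\ge r/2$ and $q'\ge\max(2,s/2)$. For $\Phi\in\mathbb R^{p'\times j}$ and $Z\in\mathbb R^{q'\times j}$, consider
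$$X^\circ\sim\mathcal N(0,I_{p'}),\qquad Y^\circ\mid X^\circ\sim\mathcal N(Z\Phi^\top X^\circ,\ I_{q'}/4). \tag{8}$$
The cross-covariance is $\Phi Z^\top$. Call $(\Phi,Z)$ *admissible* if its $j$ singular values lie in $[\theta,4\theta]$ and, when $j=2$, differ by at least $4\theta\gamma$.

For an admissible pair, $I/4\preceq\operatorname{Cov}(Y^\circ)\preceq I$. Let $W^\circ D^\circ V^{\circ\top}$ be the singular value decomposition of $\Phi Z^\top$. Then (8) has the form of Definition 1, with $\xi^\circ=\omega^\circ\sim\mathcal N(0,D^\circ)$ and Gaussian errors of covariances
$$I-W^\circ D^\circ W^{\circ\top}\succeq0,\qquad \operatorname{Cov}(Y^\circ)-V^\circ D^\circ V^{\circ\top}\succeq0.$$

Append $H-j$ independent noiseless components $\xi_k=\omega_k\sim\mathcal N(0,d_k)$ on separate coordinates, and pad with zeros. Give them strengths $8\theta,16\theta,\dots$ or $\theta/2,\theta/4,\dots$, in such numbers that component $h$ belongs to (8). The resulting law is in $\mathcal P$, and the appended coordinates carry no information about $(\Phi,Z)$.

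Below, the *Gaussian prior* gives $Z$ independent $\mathcal N(0,1/q')$ entries. Divergences are bounded by Lemma 6, stated after this proof.

**The cost of dimension.** Take $j=1$, $\Phi=2\theta w$ with $\|w\|=1$, and the Gaussian prior. Then $w_h=\pm w$, and the pair is admissible when $1/2\le\|Z\|\le2$. The Chernoff and Chebyshev bounds for $\chi^2_{q'}$ show that this has probability at least $1-e^{3/4}/4-1/9>1/3$.

Since $\|ww^\top-w'w'^\top\|_F^2\le2\|w-w'\|^2$, Lemma 6 bounds the divergence between the mixtures for $w$ and $w'$ by
$$\min\{8n\theta^2,\ 1024n^2\theta^4/s\}\,\|w-w'\|^2\le2^{11}\varepsilon^{-2}\|w-w'\|^2.$$

Put $\delta^2=\min\{1/4,\ 2^{-15}(p'-1)\varepsilon^2\}$. By volume, the ball of radius $\delta$ in $\mathbb R^{p'-1}$ contains at least $256^{p'-1}$ points $x$ separated by $\delta/256$. The vectors $w=(\sqrt{1-\|x\|^2},x)$ have positive inner products, so they are $\delta/256$-separated in $\ell$. Their squared distances are at most $8\delta^2$, so all divergences are at most $(p'-1)/2$.

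By Fano's inequality, any decoder of a uniformly chosen point errs with probability at least $3/4$. Thus, for any estimator, the joint event that $Z$ is admissible and $\ell\ge\delta/512$ has probability at least $1/12$. Consequently,
$$\sup_{\mathcal P}\mathbb P\big(\ell(\hat w,w_h)\ge c\min\{1,\sqrt r\,\varepsilon\}\big)\ge1/12. \tag{9}$$

**The cost of the gap.** In view of (9), we may assume $H\ge2$ and $\varepsilon\le1$. Take $j=2$. For a constant $c_1\le10^{-3}$ chosen below, put
$$g=\max\{4\gamma,c_1\varepsilon\}\le1/2,\qquad \varphi=c_1\varepsilon/g\le1.$$
For $\psi\in\{0,\varphi\}$, let $u_\psi=(\cos\psi,\sin\psi)^\top$ and $\Phi_\psi=2\theta(I_2+gu_\psi u_\psi^\top)$, padded with zero rows. These two matrices have equal Frobenius norms, and
$$\|\Phi_\varphi-\Phi_0\|_F^2\le8\theta^2c_1^2\varepsilon^2,\qquad \|\Phi_\varphi\Phi_\varphi^\top-\Phi_0\Phi_0^\top\|_F^2\le200\theta^4c_1^2\varepsilon^2.$$
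There are two cases.

- If $s\le10^6n\theta^2$, fix $Z$ with orthonormal columns and take $c_1=10^{-5}$. The divergence is at most $16(1+10^6)c_1^2\le1/8$.
- If $s>10^6n\theta^2$, use the Gaussian prior and take $c_1=10^{-3}$. Here $\varepsilon^2\le2s/(n^2\theta^4)$, so the divergence is at most $12800c_1^2\le1/8$. Also $\varepsilon^2\ge10^{12}/s$ and $\mathbb E\|Z^\top Z-I\|_F^2=6/q'\le12/s$.

In both cases, $\|Z^\top Z-I\|\le g\varphi/100$ with probability at least $7/8$, by Markov's inequality in the second case.

Work on this event. The matrix $\Phi_\psi Z^\top$ has the same nonzero singular values and left singular vectors as $\Phi_\psi(Z^\top Z)^{1/2}$, which is within $0.03\,\theta g\varphi$ of $\Phi_\psi$. The singular values of $\Phi_\psi$ are $2\theta(1+g)$ and $2\theta$, so the pair is admissible. By (3), $w_h$ is within $0.06\varphi$ of the corresponding singular vector of $\Phi_\psi$.

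For $\psi=0$ and $\psi=\varphi$, these singular vectors are at distance $2\sin(\varphi/2)\ge0.95\varphi$. An estimate with $\ell<\varphi/4$ therefore identifies $\psi$. By Pinsker's inequality, every test has average error at least $3/8$. Hence
$$\sup_{\mathcal P}\mathbb P\big(\ell(\hat w,w_h)\ge\varphi/4\big)\ge1/4.$$
Since $\varphi\ge c\min\{1,\varepsilon/\gamma\}$, this and (9) prove the lower bound. ∎

**Lemma 6.** *Consider $n$ observations from (8), under $\Phi$ and under $\Phi'$. For a fixed $Z$, the Kullback–Leibler divergence equals $2n\|(\Phi-\Phi')Z^\top\|_F^2$. If $\|\Phi\|_F=\|\Phi'\|_F$, the divergence between the mixtures over the Gaussian prior is at most*
$$\min\Big\{2n\|\Phi-\Phi'\|_F^2,\ \frac{16n^2}{q'}\|\Phi\Phi^\top-\Phi'\Phi'^\top\|_F^2\Big\}.$$

**Remark 1.** Take $H=1$, $p=r$ and $q=s$. The laws used for (9) have $\operatorname{Cov}(X)=I_p$ and one canonical pair, with $X$-direction $w$ and correlation of order $\theta$. Thus, for a single weak canonical pair and the loss $\ell^2$, (9) gives the one-sided lower bound $\min\{1,p(n\theta^2+q)/(n^2\theta^4)\}$ asked for in [10].

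The next theorem gives the exact worst-case order for the estimator of [1]. Let $\mathbf X$ be the $n\times p$ data matrix and $\boldsymbol\xi_h\in\mathbb R^n$ the vector of true scores.

**Theorem 7.** *Ordinary PLS satisfies*
$$\mathbb E\,\ell^2(\hat u_h,w_h)\le\frac{16\,(\operatorname{tr}A\operatorname{tr}B+\mathbb E\|\xi\|^2\|\omega\|^2)}{n\gamma_h^2d_h^2}. \tag{10}$$
*With constants depending only on $H$ and $\gamma$,*
$$\sup_{\mathcal P}\mathbb E\,\ell^2(\hat u_h,w_h)\asymp\min\{1,rs/(n\theta^2)\}.$$
*Moreover, for $h=1$ and every $n\ge r/\theta^2$, some law in $\mathcal P$ has $w_1^\top\Sigma_Xw_1=0$ but*
$$n^{-1}\,\mathbb E\min_\pm\|\mathbf X\hat u_1\pm\boldsymbol\xi_1\|^2\ge r/200.$$

*Proof.* By independence,
$$n\,\mathbb E\|\widehat S-C\|_F^2\le\mathbb E\|X\|^2\|Y\|^2\le\operatorname{tr}A\operatorname{tr}B+\mathbb E\|\xi\|^2\|\omega\|^2.$$
With (3), this gives (10) and the upper bound over $\mathcal P$.

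If $n<r/\theta^2$, the lower bound follows from (9). Suppose $n\ge r/\theta^2$. Put $d_k=2^{h-k}\theta$ for $0\le k\le H$, where $d_0$ is auxiliary, and
$$r'=r-H,\qquad s'=\min\{s-H,\ nd_0^2/r'\}\ge1,\qquad \pi=\frac{r's'}{n^2d_0^2}\le\frac1n.$$
Let $W,V$ consist of the first $H$ coordinate vectors. Let $\xi_k=\omega_k=\pm\sqrt{d_k}$ with independent uniform signs, so that $\|\xi\|^2\le d_0$.

Let $E=0$ with probability $1-\pi$. Otherwise let $E$ be uniform on the sphere of radius $\sqrt{r'/\pi}$ in the next $r'$ coordinates. Let $F$ be uniform on the sphere of radius $\sqrt{s'}$ in the next $s-H$ coordinates. This law belongs to $\mathcal P$, and $\Sigma_XW=0$.

Let $\Omega$ be the event that exactly one observation, say $i$, has $E_i\ne0$. Then $\mathbb P(\Omega)\ge n\pi/e$. On $\Omega$,
$$\widehat S=C+\frac{E_iF_i^\top}n+R,\qquad R=W(\widehat D-D)V^\top+\frac1n\sum_{l=1}^nW\xi^{(l)}F_l^\top+\frac{E_i\omega^{(i)\top}V^\top}n.$$
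The three terms of $R$ occupy disjoint blocks, so
$$\mathbb E\big[\|R\|_F^2\mid\Omega\big]\le\frac{d_0^2}n+\frac{d_0s'}n+\frac{d_0^3}{s'}\le3d_0^3.$$
Hence $\mathbb P(\|R\|>\theta/4\mid\Omega)\le48\cdot8^H\theta<1/2$.

Work on $\Omega\cap\{\|R\|\le\theta/4\}$, which has probability at least $n\pi/(2e)$. The matrix $C+E_iF_i^\top/n$ has singular values $d_0,d_1,\dots,d_H$. Therefore $\sigma_h(\widehat S)\ge7\theta/4$, while $\|\widehat S^\top w_h\|\le5\theta/4$. It follows that
$$|\hat u_h^\top w_h|\le\|\widehat S^\top w_h\|/\sigma_h(\widehat S)\le5/7,$$
so $\ell^2\ge4/7$. The lower bound follows because $n\pi\ge4^{-H-1}\min\{1,rs/(n\theta^2)\}$.

For $h=1$, inequality (3) applied to $C+E_iF_i^\top/n$ gives $\ell(\hat u_1,E_i/\|E_i\|)\le1$ on the same event. For either sign, the score error of observation $i$ is then at least
$$\|E_i\|/2-2\sqrt{d_0}\ge\|E_i\|/4.$$
The mean squared score error is at least $\frac{n\pi}{2e}\cdot\frac{r'}{16n\pi}\ge r/200$. ∎

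## 4 Further Inference

### 4.1 Latent scores

By Theorem 7, the score limit in [1] is not uniform over the error law, even in fixed dimension. Cross-fitting restores uniformity.

Compute an estimate of $w_h$ on each half of the sample, and orient the two so that their inner product is nonnegative. Score each observation with the estimate from the other half. Call the resulting vector $\hat{\boldsymbol\xi}_h$.

**Proposition 8.** *If both estimates satisfy $\mathbb E\ell^2\le\mathcal R$, there is a single random sign $\sigma$ such that*
$$\Big|\big(n^{-1}\mathbb E\|\sigma\hat{\boldsymbol\xi}_h-\boldsymbol\xi_h\|^2\big)^{1/2}-(w_h^\top\Sigma_Xw_h)^{1/2}\Big|\le3\sqrt{a\mathcal R}.$$

*Proof.* Let $u_j$ be the estimate from half $j$, signed so that $u_j^\top w_h\ge0$. It depends only on that half. Put $\ell_j=\|u_j-w_h\|$.

Choose $\sigma$ so that the more accurate estimate has this sign. The other also has this sign unless $u_1^\top u_2\le0$. In that case $\ell_1+\ell_2\ge\sqrt2$, so its squared error is at least $1/2$. Thus, for an observation $X$ scored from half $j$, the squared difference between the signed score and $X^\top w_h$ is at most
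$$(X^\top(u_j-w_h))^2+(X^\top(u_j+w_h))^2\,\mathbf 1_{\ell_j^2\ge1/2}.$$
By independence, its expectation is at most $a\mathcal R+8a\mathcal R$. Finally, $X^\top w_h-\xi_h=w_h^\top E$, and the triangle inequality in $L^2$ gives the claim. ∎

Theorem 1 supplies $\mathcal R$. In particular, for bounded $a$, the cross-fitted scores have mean squared error $w_h^\top\Sigma_Xw_h+o(1)$ throughout the regime of Theorem 1(3).

### 4.2 Unknown effective rank

The input $r$ can be removed at an additive logarithmic cost. Let $T_*=\lceil\log_2(2\min(n,p))\rceil$. On half of the sample, run Step 1 for each $T\le T_*$, reusing the same folds. Let $P_0$ project onto the sum of the output spaces, so that $\operatorname{rank}P_0\le2HT_*$. On the other half, run Steps 1 and 2 from this $P_0$, with input $2HT_*$.

**Proposition 9.** *This estimator satisfies Theorem 1(1) with $r+HT_*$ in place of $r$.*

*Proof.* We may assume that $r\le\min(n,p)$ and that $n$ exceeds an absolute constant. Then all folds are nonempty, and one of the first runs uses the value of $T$ belonging to $r$. Let $P$ be its output. Since $I-P_0=(I-P_0)(I-P)$, the projector $P_0$ is $(x,y)$-accurate whenever $P$ is.

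The second run starts with $\operatorname{tr}(P_0A)\le2aHT_*$. Summing $\Xi$ and $\Psi$ over these two runs gives (5) with $r+HT_*$ in place of $r$, and (6) is unchanged. ∎

## 5 Conclusion

The consistency theorem of [1] extends to a minimax theorem in all dimensions. Two noise moments suffice for the Gaussian rate, including its dependence on each block and on the gap. Ordinary PLS has a slower worst-case rate, which we determined for a fixed gap.

Three limitations remain. We have not optimised the numerical constants or the dependence on $H$, which is assumed known. The sharp dependence on the gap requires bounded $d_1/d_H$, although Theorem 1(1) has no such restriction. Without a bound on the effective rank, our guarantee has an additive logarithmic term.

## Appendix A: Proofs of the lemmas

**Proof of Lemma 2.** The matrix $N^\circ$ is the fold average of the centred matrices $(E\omega^\top+XF^\top V)V^\top$. Since $F$ is centred and independent of the other variables,
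$$\mathbb E\|P(E\omega^\top+XF^\top V)\|_F^2=\operatorname{tr}(P\Sigma_X)\,\mathbb E\|\omega\|^2+\operatorname{tr}(PA)\operatorname{tr}(V^\top\Sigma_YV).$$
As $\Sigma_X\preceq A$, this is at most $\operatorname{tr}(PA)\operatorname{tr}(V^\top BV)\le Hb\operatorname{tr}(PA)$. Averaging proves the first bound.

Put $Q=I-VV^\top$. Then $G$ is the fold average of $XF^\top Q$, so
$$\mathbb E[G^\top uu^\top G]=k^{-1}(u^\top Au)\,Q\Sigma_YQ.$$
Independence of the two folds gives
$$\mathbb E(u^\top GG'^\top u')^2=k^{-2}(u^\top Au)(u'^\top Au')\,\|Q\Sigma_YQ\|_F^2.$$
Sum over orthonormal bases of the ranges of $P$ and $P'$, and use $\|Q\Sigma_YQ\|_F^2\le b^2s$. The last claim follows from $\mathbb E\|\widehat D-D\|_F^2\le k^{-1}\mathbb E\|\xi\|^2\|\omega\|^2$. ∎

**Proof of Lemma 3.** Drop the index $t$. Put $P=P_{t-1}$, $\Delta=P_{t-1}-P_t$ and $f=\|\Delta C\|$. Then $\Delta$ is a projector, $P\Delta=\Delta$, $P\Pi=\Pi$ and $C^\top\Pi=C^\top P$. We may assume $\Delta\ne0$.

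By (4), $PMP$ differs from $PGG'^\top P$ by a matrix of rank at most $H$. Since $m\ge2H$,
$$\|\Delta M\Pi\|\le\sigma_{m+1}(PMP)\le\sigma_{m+1-H}(PGG'^\top P)\le\sqrt{2/m}\,\|PGG'^\top P\|_F.$$
Using (4) again,
$$\|\Delta(C+N)(C+N')^\top\Pi\|\le\zeta. \tag{11}$$

(a) Let $\nu=\|PN\|$ and $\nu'=\|PN'\|$, so that $\eta=\nu+\nu'$. Expanding (11) gives
$$\Delta\Theta P=-\Delta NC^\top P+R',\qquad \|R'\|\le\zeta+(f+\nu)\nu'.$$
Multiply on the right by $\Delta$. Since $\|\Delta\Theta\Delta\|=f^2$, we get
$$f^2\le\eta f+\eta^2/4+\zeta.$$
Thus $f\le\tau:=2\eta+\sqrt\zeta$, and $\|R'\|\le\zeta+\tau\eta+\eta^2/4\le\tau^2$. Now
$$\Delta\Theta=-\Delta NC^\top+R'+\Delta(C+N)C^\top(I-P),$$
and the last term has norm at most $(\tau+\eta)y\le2\tau y$.

Add this identity to $(I-P)\Theta=JC^\top+R$. The new coefficient of $C^\top$ has norm at most $x+\eta$. The new remainder has norm at most $y^2+\tau^2+2\tau y=(y+\tau)^2$. Also $\|(I-P_t)C\|\le y+\tau$, as required.

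(b) Write $C+N=C(I+\Gamma)+N^\circ$, where $\Gamma=VD^{-1}(\widehat D-D)V^\top$ has norm at most $1/4$. Do the same for the second fold. Then
$$\|\Delta C(I+\Gamma)(I+\Gamma')^\top C^\top\Delta\|\ge\big(1-\tfrac9{16}\big)f^2.$$
Multiplying the matrix in (11) on the right by $\Delta$ therefore gives
$$\tfrac7{16}f^2\le\zeta+\tfrac54\eta^\circ f+\tfrac14(\eta^\circ)^2.$$
This implies $f\le c(\eta^\circ+\sqrt\zeta)$. ∎

**Proof of Lemma 4.** Put $P=P_T$, drop the index $T+1$, and write $(I-P)\Theta=JC^\top+R$ as in the definition of accuracy. With $\bar N=P(N+N')/2$, identity (4) gives
$$\widehat M=P\Theta P+\bar NC^\top P+PC\bar N^\top+P\operatorname{sym}(NN'^\top+GG'^\top)P.$$
Substitute
$$P\Theta P=\Theta-(I-P)\Theta-\Theta(I-P)+(I-P)\Theta(I-P)$$
and $C^\top P=C^\top-C^\top(I-P)$. With $J_1=\bar N-J$, we obtain
$$\widehat M=\Theta+J_1C^\top+CJ_1^\top+R_1,$$
where
$$\|J_1\|\le x',\qquad \|R_1\|\le3y^2+\eta y+\eta^2/4+\zeta\le3y'^2.$$
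This proves the first bound.

The second bound is trivial if $x'>\gamma_hd_h/4$. Otherwise write
$$\widehat M=(C+J_1)(C+J_1)^\top+R_1-J_1J_1^\top.$$
By Weyl's inequality, the $h$th singular value of $C+J_1$ is at least $3d_h/4$ and is at distance at least $\gamma_hd_h/2$ from the others. The corresponding eigenvalue gap of $(C+J_1)(C+J_1)^\top$ is therefore at least $3\gamma_hd_h^2/8$. Applying (3) and then (2),
$$\ell(\hat w_h,w_h)\le\frac{4x'}{\gamma_hd_h}+\frac{8(3y'^2+x'^2)}{\gamma_hd_h^2}.$$
Since $x'\le d_h$, this is the stated bound. ∎

**Proof of Lemma 6.** The formula for fixed $Z$ is the divergence between two Gaussian regressions with noise variance $1/4$. The first mixture bound follows from it by joint convexity, since $\mathbb EZ^\top Z=I_j$.

For the second bound, condition on the data matrix $\mathbf X^\circ$, whose law does not depend on $\Phi$. Under the mixture, the $q'$ columns of $2\mathbf Y^\circ$ are independent centred Gaussian vectors with covariance
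$$\Sigma_\Phi=I_n+\frac4{q'}\mathbf X^\circ\Phi\Phi^\top\mathbf X^{\circ\top}.$$
For $\Sigma,\Sigma'\succeq I$, the divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most the sum of the two directed divergences, which equals
$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$

Put $K=\Phi\Phi^\top-\Phi'\Phi'^\top$, which has trace zero. The off-diagonal entries of $\mathbf X^\circ K\mathbf X^{\circ\top}$ have second moment $\|K\|_F^2$, and its diagonal entries have second moment $2\|K\|_F^2$. The total divergence is therefore at most
$$\frac8{q'}\,n(n+1)\|K\|_F^2\le\frac{16n^2}{q'}\|K\|_F^2.\qquad∎$$
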